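# Strength of Subnetwork Formulations for Choice-Based Airline Fleet Assignment: A Substitution Approach

Claude

*Autonomous unpublished manuscript*

Yan, Barnhart and Vaze (2022) compare a family of formulations for airline schedule design and fleet assignment in which revenue is evaluated by a sales-based linear program. The flights are partitioned into subnetworks, and any selection of these may be represented by composite variables. Their theorem says that, for a fixed partition and fixed local fares, every selection gives the same integer optimum, and that enlarging the selection can only tighten the continuous relaxation. We give a short proof of the whole theorem. Once ticket sales are written as variables, passing to composite variables amounts to adding linear equations and eliminating the old variables. Added equations cannot raise a maximum, and in the integer case they only fix sales at optimal values. The substitution is of the classical Dantzig–Wolfe type. The proof uses no auxiliary convex-hull formulation, sensitivity analysis, duality or polyhedral representation theorem.

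*Key words*: Airline, Fleet Assignment, Schedule Design, Composite Variables, Formulation Strength, Passenger Choice

---

## 1. Introduction

An airline planning its schedule must decide which flights to operate and which type of aircraft should fly each one. The revenue from these decisions depends on how passengers move between fare products when seats run out or flights are dropped. Models that capture this behavior are large mixed-integer programs, so the quality of their continuous relaxations matters in practice.

Building on Barnhart et al. (2009), Yan et al. (2022) partition the flights into subnetworks and evaluate revenue in each one separately. A subnetwork can be described by *traditional* variables, one for each flight and fleet type. It can also be described by *composite* variables, one for each joint decision on all its flights. Their Theorem 1 states that, for a fixed partition and fixed local fares, the choice of description does not affect the integer optimum, while more composite subnetworks give a relaxation that is at least as tight.

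Their proof introduces an intermediate formulation with convex-hull constraints. It then constructs two maps between feasible solutions. For each map it compares objective values through a chain of estimates, which rests on the concavity of a linear program's value in its right-hand side. The integer equalities are a separate observation.

The contribution of this note is a simpler proof of the same theorem, with three features.

- *One construction for all the assertions*: The formulation with more composite subnetworks is the formulation with fewer, subject to additional equations. Both integer equalities and all three inequalities follow from this identity.
- *No revenue estimates*: We keep ticket sales as variables, so the two formulations have the same linear objective. Nothing has to be known about revenue as a function of a fractional assignment.
- *No intermediate relaxation*: We never form the integer hull of a subnetwork. The only fact about convexity that we use is that a linear constraint holding at several points holds at their weighted averages.

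Section 2 places the argument among earlier work, and Section 3 sets out the model. Section 4 defines the formulations and states the theorem. Section 5 concludes, and Appendix A contains the proof.

## 2. Related Literature

Two lines of work are relevant: the models being compared, and the general theory of reformulation.

**Fleet Assignment and Passenger Choice.** The time-space network model is that of Hane et al. (1995). The sales-based linear program is due to Gallego et al. (2015), and Wang et al. (2014) embedded such a program in airline network planning. Barnhart et al. (2009) introduced subnetwork composite variables. The mixed formulation and the theorem proved here belong to Yan et al. (2022), whose proof is the only earlier one we know of for this statement.

**Dantzig–Wolfe Reformulation.** Writing a block of variables as a weighted average of fixed points goes back to Dantzig and Wolfe (1960). Geoffrion (1970) treats it as a general device under the name *inner linearization*. It is classical that convexifying the integer points of a block gives a bound at least as tight as the linear relaxation (Geoffrion 1974; see Yamín et al. 2026, Section 2.1, for a recent account). Bastubbe et al. (2018) study the hierarchy of bounds obtained by varying the convexified constraints. For blocks that also contain continuous variables, see the generating sets of Vanderbeck and Savelsbergh (2006). Our substitution comes from this tradition, and we claim no new reformulation principle.

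The standard theorem of that literature offers a second route to the result, but it needs further steps. Its columns are the extreme points and rays of the mixed-integer hull of each block (see Chen et al. 2023, Section 2.1). The airline formulation has just one column for each fleeting decision. One would therefore have to represent the hull, discard the columns with suboptimal sales, and transfer integrality to the remaining weights. We avoid these steps by substituting one optimal sales vector per decision from the start.

## 3. Choice-Based Schedule Design and Fleet Assignment

We recall the model of Yan et al. (2022). The flights $\mathcal L$ are divided into mandatory flights $\mathcal L_m$ and optional flights $\mathcal L_o$. Flight $l$ can be flown by a nonempty set $\mathcal F(l)\subseteq\mathcal F$ of fleet types. Type $f$ has $n_f$ aircraft with $\mathrm{CAP}_f\ge0$ seats each, and assigning it to $l$ costs $c_{l,f}$.

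Type $f$ has a time-space network with node set $N_f$. At a node $v$, the arriving and departing flights form the sets $I(v)$ and $O(v)$, and $v^-$ is the preceding node on the ground. Aircraft are counted at a fixed time. The flights crossing that time form $T_F(f)$, and the nodes whose outgoing ground arcs cross it form $T_N(f)$.

Let $x_{l,f}$ indicate that type $f$ flies $l$, and let $y_v$ be the number of aircraft on the ground arc leaving $v$. The operational constraints are

$$\sum_{f\in\mathcal F(l)}x_{l,f}=1\quad\forall l\in\mathcal L_m,\qquad \sum_{f\in\mathcal F(l)}x_{l,f}\le1\quad\forall l\in\mathcal L_o,\tag{1}$$

$$y_{v^-}-y_v+\sum_{l\in I(v)}x_{l,f}-\sum_{l\in O(v)}x_{l,f}=0\quad\forall f\in\mathcal F,\ v\in N_f,\tag{2}$$

$$\sum_{v\in T_N(f)}y_v+\sum_{l\in T_F(f)}x_{l,f}\le n_f\quad\forall f\in\mathcal F,\tag{3}$$

$$\mathbf y\ge0,\qquad \mathbf x\text{ binary}.\tag{4}$$

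The fare products $\mathcal P$ have fares $\mathbf h=(h_p)\ge0$, and $\delta_{l,p}\in\{0,1\}$ indicates whether product $p$ uses flight $l$. Market $m\in\mathcal M$ has demand $\Lambda_m\ge0$, a set of products $\mathcal P(m)$, and an outside option of attractiveness $w_m>0$. Every product belongs to a market and has attractiveness $w_p>0$ and shadow attractiveness $\tilde w_p\in[0,w_p]$. With sales $s_p$ for the products and $s_m$ for the outside options, revenue is

$$r(\mathbf x;\mathbf h)=\max_{\mathbf s\ge0}\ \sum_{p\in\mathcal P}h_ps_p\tag{5}$$

subject to

$$\sum_{p\in\mathcal P}\delta_{l,p}s_p\le\sum_{f\in\mathcal F(l)}\mathrm{CAP}_f\,x_{l,f}\quad\forall l\in\mathcal L,\tag{6}$$

$$\sum_{p\in\mathcal P(m)}\frac{w_p-\tilde w_p}{w_p}s_p+\frac{w_m+\sum_{p\in\mathcal P(m)}\tilde w_p}{w_m}s_m=\Lambda_m\quad\forall m\in\mathcal M,\tag{7}$$

$$\frac{s_p}{w_p}\le\frac{s_m}{w_m}\quad\forall m\in\mathcal M,\ p\in\mathcal P(m).\tag{8}$$

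This maximum is attained for every $\mathbf x\ge0$. Indeed, setting all $s_p=0$ and solving (7) gives a feasible point. Moreover, (7) bounds each $s_m$, and (8) then bounds each $s_p$.

## 4. A Substitution-Based Comparison

### 4.1. Subnetwork Decomposition

Fix any partition $\Pi=\{\mathcal L^1,\dots,\mathcal L^K\}$ of the flights. Different subnetworks may share products and markets. Write $\mathbf x^{(k)}$ for the subvector of $\mathbf x$ indexed by the flights of $\mathcal L^k$.

**Definition 1 (Local Decisions and Fares).** The *local decision* $\mathbf x^k$ agrees with $\mathbf x^{(k)}$ on $\mathcal L^k$ and assigns to every other flight a fixed compatible fleet type of largest capacity. A set of *local fare vectors* $\mathcal H=\{\mathbf h^1,\dots,\mathbf h^K\}$ consists of nonnegative vectors that sum to $\mathbf h$, with $h^k_p=0$ whenever $p$ uses no flight of $\mathcal L^k$.

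Subnetwork $k$ is credited with revenue $r(\mathbf x^k;\mathbf h^k)$. Each coordinate of $\mathbf x^k$ is either a coordinate of $\mathbf x^{(k)}$ or a constant.

### 4.2. Subnetwork-Based Reformulations

Let $\boldsymbol\kappa^j$, $j\in\mathcal X^k$, list all binary values of $\mathbf x^{(k)}$ that satisfy (1) on $\mathcal L^k$. Let $r_j$ be the value of $r(\mathbf x^k;\mathbf h^k)$ when $\mathbf x^{(k)}=\boldsymbol\kappa^j$. Putting $\kappa^j_{l,f}=0$ for $l\notin\mathcal L^k$, define, for $f\in\mathcal F$ and $v\in N_f$,

$$c_j=\sum_{l,f}c_{l,f}\kappa^j_{l,f},\quad \mathrm{in}^j_v=\sum_{l\in I(v)}\kappa^j_{l,f},\quad \mathrm{out}^j_v=\sum_{l\in O(v)}\kappa^j_{l,f},\quad \mathrm{count}^j_f=\sum_{l\in T_F(f)}\kappa^j_{l,f}.\tag{9}$$

A *split* $(\Pi_c,\Pi_t)$ divides $\Pi$ into composite and traditional subnetworks, and either part may be empty. We abbreviate $\mathcal L^k\in\Pi_c$ to $k\in\Pi_c$, and we write $\mathcal L(\Pi_t)$ for the set of flights in traditional subnetworks. The mixed formulation $\textsf{S-CSD-FAM}(\Pi_c,\Pi_t,\mathcal H)$ is

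$$\max\ \sum_{k\in\Pi_c}\sum_{j\in\mathcal X^k}(r_j-c_j)\omega_j+\sum_{k\in\Pi_t}\Big(r(\mathbf x^k;\mathbf h^k)-\sum_{l\in\mathcal L^k}\sum_{f\in\mathcal F(l)}c_{l,f}x_{l,f}\Big)\tag{10}$$

subject to

$$\sum_{j\in\mathcal X^k}\omega_j=1\quad\forall k\in\Pi_c,\qquad\text{(1) for all }l\in\mathcal L(\Pi_t),\tag{11}$$

$$\begin{aligned}y_{v^-}-y_v&+\sum_{k\in\Pi_c}\sum_{j\in\mathcal X^k}(\mathrm{in}^j_v-\mathrm{out}^j_v)\omega_j\\&+\sum_{l\in I(v)\cap\mathcal L(\Pi_t)}x_{l,f}-\sum_{l\in O(v)\cap\mathcal L(\Pi_t)}x_{l,f}=0\quad\forall f\in\mathcal F,\ v\in N_f,\end{aligned}\tag{12}$$

$$\sum_{v\in T_N(f)}y_v+\sum_{k\in\Pi_c}\sum_{j\in\mathcal X^k}\mathrm{count}^j_f\,\omega_j+\sum_{l\in T_F(f)\cap\mathcal L(\Pi_t)}x_{l,f}\le n_f\quad\forall f\in\mathcal F,\tag{13}$$

$$\mathbf y\ge0,\qquad\boldsymbol\omega,\ \mathbf x\text{ binary}.\tag{14}$$

The case $\Pi_c=\emptyset$ is the traditional formulation $\textsf{CSD-FAM}(\Pi,\mathcal H)$, whose constraints are (1)–(4). The case $\Pi_c=\Pi$ is the fully composite formulation $\textsf{S-CSD-FAM}(\Pi,\mathcal H)$.

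We write $V$ for the optimal value of a formulation. We write $\tilde V$ for the optimal value of its continuous relaxation, in which each binary variable ranges over $[0,1]$. An infeasible problem has value $-\infty$.

### 4.3. Strength of the Formulations

A traditional subnetwork chooses its assignment and then its sales. A composite subnetwork chooses both at once, from a list that pairs each binary assignment with optimal sales. For integer decisions the list loses nothing. For fractional decisions it allows only averages of the listed pairs, and these were already allowed. Appendix A turns this description into a proof of the following theorem.

**Theorem 1 (Yan et al. 2022).** *In the model of Section 3, let $\Pi$ be any partition, $\mathcal H$ any set of local fare vectors, and $(\Pi_c,\Pi_t)$ any split. Then*

$$V_{\textsf{CSD-FAM}(\Pi,\mathcal H)}=V_{\textsf{S-CSD-FAM}(\Pi_c,\Pi_t,\mathcal H)}=V_{\textsf{S-CSD-FAM}(\Pi,\mathcal H)},\tag{15}$$

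$$\tilde V_{\textsf{CSD-FAM}(\Pi,\mathcal H)}\ge\tilde V_{\textsf{S-CSD-FAM}(\Pi_c,\Pi_t,\mathcal H)}\ge\tilde V_{\textsf{S-CSD-FAM}(\Pi,\mathcal H)}.\tag{16}$$

*If $(\Pi_c',\Pi_t')$ is a split of the same partition with $\Pi_c'\subseteq\Pi_c$, then also*

$$\tilde V_{\textsf{S-CSD-FAM}(\Pi_c',\Pi_t',\mathcal H)}\ge\tilde V_{\textsf{S-CSD-FAM}(\Pi_c,\Pi_t,\mathcal H)}.\tag{17}$$

Two remarks follow. The proof does not depend on either.

**Source of the Strengthening.** On $\mathcal L^k$, constraints (1) and $\mathbf x^{(k)}\ge0$ describe a product of simplices whose vertices are the $\boldsymbol\kappa^j$. Requiring $\mathbf x^{(k)}$ to be an average of the $\boldsymbol\kappa^j$ therefore excludes nothing. In particular, the convex-hull constraint in the intermediate formulation of Yan et al. is redundant. All of the gain comes from using the same weights for assignments and for sales.

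For example, take one 100-seat aircraft and a daily round trip of two optional flights, each costing 60 and each forming its own subnetwork. Give each flight its own market, containing one product with fare 1, and let $\Lambda_m=100$ and $w_p=\tilde w_p=w_m=1$. Then each flight can sell at most 50 tickets. Flow balance forces both assignment variables to equal a common $t\in[0,1]$.

A traditional flight earns $\min\{100t,50\}-60t$, whereas a composite flight earns $50t-60t$. With zero, one and two composite subnetworks, the relaxations have values $40$, $15$ and $0$. The integer optimum is $0$ in each case. Thus both inequalities in (16) can be strict.

**Other Revenue Models.** Yan et al. (2022, Appendix D) extend their theorem to attractiveness values that depend on fleet type, relying on concavity of the local revenue functions. The proof below also applies under that hypothesis. Suppose the revenue of subnetwork $k$ is a finite concave function $\rho_k$ on the product of simplices above. Replace its sales vector by a single revenue variable $\theta\le\rho_k(\mathbf x^{(k)})$, and use $r_j=\rho_k(\boldsymbol\kappa^j)$ in place of the optimal sales for decision $j$. The local constraints then define a convex set, which is all that the averaging step requires.

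## 5. Concluding Remarks

For a fixed partition and fixed local fares, each formulation in the family is a restriction of every formulation with a smaller set of composite subnetworks. This becomes visible when sales are kept as variables, and it yields the integer equalities and the ordering of the relaxations together. The argument does not measure how much a given subnetwork tightens the bound. Such estimates would help in deciding which subnetworks are worth enumerating.

## Appendix A: Proof of the Theorem

*Proof of Theorem 1.* Let $\Pi_c'\subseteq\Pi_c$. Start from the formulation for $(\Pi_c',\Pi_t')$, either integer or relaxed, and treat each $k\in\Pi_c\setminus\Pi_c'$ as follows.

Write out $r(\mathbf x^k;\mathbf h^k)$ as $\sum_p h^k_ps^{(k)}_p$, where the new variables $\mathbf s^{(k)}\ge0$ satisfy (6)–(8) at $\mathbf x^k$. They appear in no other constraint, so the optimal value is unchanged. For $j\in\mathcal X^k$, let $\boldsymbol\sigma^j$ be an optimal sales vector in the linear program defining $r_j$. Now add the equations

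$$\big(\mathbf x^{(k)},\mathbf s^{(k)}\big)=\sum_{j\in\mathcal X^k}\omega_j\,\big(\boldsymbol\kappa^j,\boldsymbol\sigma^j\big),\qquad\sum_{j\in\mathcal X^k}\omega_j=1,\tag{18}$$

with $\omega_j\in\{0,1\}$ in the integer problem and $\omega_j\in[0,1]$ in the relaxation. Use them to eliminate $\mathbf x^{(k)}$ and $\mathbf s^{(k)}$. This has three effects.

- The local constraints of subnetwork $k$, namely (1), (6)–(8) and the variable bounds, become redundant. They are linear and hold at every $(\boldsymbol\kappa^j,\boldsymbol\sigma^j)$, so they hold at every weighted average. When $\boldsymbol\omega$ is binary, $\mathbf x^{(k)}$ is automatically binary too.
- The objective term $\sum_ph^k_ps^{(k)}_p-\sum_{l\in\mathcal L^k}\sum_fc_{l,f}x_{l,f}$ becomes $\sum_j(r_j-c_j)\omega_j$.
- By (9), the terms of $\mathcal L^k$ in (12) and (13) become $\sum_j(\mathrm{in}^j_v-\mathrm{out}^j_v)\omega_j$ and $\sum_j\mathrm{count}^j_f\,\omega_j$.

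What remains is exactly the formulation for $(\Pi_c,\Pi_t)$. Adding constraints cannot raise a maximum, which proves (17).

In the integer problem, adding (18) does not lower the maximum either. Every feasible solution has $\mathbf x^{(k)}=\boldsymbol\kappa^j$ for some $j\in\mathcal X^k$. Resetting $\mathbf s^{(k)}$ to the optimal vector $\boldsymbol\sigma^j$ preserves feasibility, does not decrease the objective, and satisfies (18) with $\omega_j=1$. Hence the two splits have the same integer optimum.

Applying these two conclusions to $\emptyset\subseteq\Pi_c$ and to $\Pi_c\subseteq\Pi$ gives (15) and (16). $\square$
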